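# The Capacity of Periodically Amplified WDM Links in the High-SNR, Long-Haul Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity of one channel of a single-polarization, periodically amplified WDM link with finitely many Gaussian neighbors and a nonzero guard band. The input is sent in periodic frames and has bounded power and kurtosis. The ratio of nonlinear interference to amplifier noise is fixed but arbitrary, while the SNR, the number of spans and the walk-off per span tend to infinity, in this order. In this limit the upper and lower bounds meet in an explicit formula, which depends on the power profile $g$ only through its variance. For channel plans that satisfy a simple inequality, the formula extends the reach of the Gaussian-noise estimate by exactly the factor $(\langle g^2\rangle/\operatorname{Var}g)^{1/3}$.

## 1. Introduction

In a wavelength-division multiplexed (WDM) network a receiver sees only its own band, and the Kerr effect couples that band to data that the receiver does not know. Treating this interference as additive Gaussian noise gives the capacity lower bounds known as the nonlinear Shannon limit [1, 2]. Dar, Shtaif and Feder [3], building on [4], observed that much of the interference is phase noise slow enough to be removed. In their simulations, with ideal distributed amplification, this nearly doubled the reach. They modeled the remainder as independent Gaussian noise, as a worst case. Their work raises two questions. How much of the interference can be removed in this way? And is the remainder really as harmful as Gaussian noise?

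Later work raised the lower bounds numerically, using frequency-resolved phase noise, subcarriers and power allocation [5, 6]. Smaller gains were found with lumped amplification [5]. Lower bounds, however, cannot tell whether a better receiver exists. The general upper bound $\log(1+\mathrm{SNR})$ [7] contains no nonlinear penalty, and the analyses in [8, 9] start from simplified perturbative models; see [10] for a discussion. To our knowledge, no matching converse has been available for a dispersive multi-span WDM link.

We answer both questions for the scalar nonlinear Schrödinger equation, with Gaussian neighbors and inputs of bounded kurtosis, in the high-SNR, long-haul limit of Section 2. The interference generated by the *mean* of the power profile costs no rate. The interference generated by its *fluctuations* costs exactly as much as Gaussian noise, up to a sharp power threshold. Above that threshold it costs strictly less, by an amount that we compute.

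The main difficulty is to find the entropy of a deterministic quadratic function of the neighbors' data, observed in noise. The answer has the form of the replica formulas for random measurements [11, 12], but here there is no random matrix to average over. We adapt four known ideas:

- lower bounds on estimation error by dual certificates [13, 14];
- tree expansions of message passing [15];
- the dominance of matched pairings in wave-turbulence diagrams [16];
- the area argument of coding theory [17].

The part usually played by randomness is played by the curvature of the phase-matching condition.

## 2. Channel capacity with periodic amplification

Time is measured in symbol periods, and distance in walk-off lengths for a frequency separation of one symbol rate. Logarithms are natural. The channel of interest occupies $B_0=[-\frac12,\frac12)$. The neighbors occupy a finite union $B$ of bounded intervals at distance $\delta>0$ from $B_0$.

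The link has $n$ spans of integer length $\ell$, so its length is $L=n\ell$. Its power profile is $g(z/\ell)$, where $g$ is real, bounded and 1-periodic. Write $\langle\cdot\rangle$ for the average over a period, and set
$$V=\langle g^2\rangle-\langle g\rangle^2 .$$

Signals are sent in periodic frames of $T=RL$ symbols. Here $R$ is any fixed integer larger than the diameter of $B_0\cup B$, so that a frame outlasts the total walk-off. The field $u(z,t)=T^{-1/2}\sum_{f\in\mathbb Z/T}u_f(z)e^{2\pi ift}$, normalized to the launch power $P$, obeys
$$\partial_zu=\frac{i}{4\pi}\partial_t^2u+i\gamma P\,g(z/\ell)|u|^2u. \tag{1}$$
This flow is globally defined and conserves energy [18].

At the input, $u_f=x_f$ on $B_0$, $u_f=v_f$ on $B$, and $u_f=0$ elsewhere. The $v_f$ are independent standard complex Gaussians, unknown to both ends of the link. The neighbors thus keep their distribution and follow the launch power, as in one of the behavioral models of [19].

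After each span, independent complex Gaussian noise of variance $1/(n\,\mathrm{SNR})$ is added to every $u_f$ in a fixed bounded band containing $B_0\cup B$. Here $\mathrm{SNR}=P/N_{\rm ASE}$, and $N_{\rm ASE}$ is the total amplifier noise power in $B_0$. The receiver observes
$$y_f=e^{i\pi f^2L}u_f(L),\qquad f\in B_0 .$$

Let $x(z,t)$ be the waveform of $x$ after linear dispersion over a distance $z$. Fix any constant $K_4\ge2\sqrt{1+1/\delta}$. An input law is *admissible* if
$$\mathbb E\|x\|^2\le T,\qquad \sum_f\mathbb E|x_f|^4\le K_4T,\qquad \int_0^T\mathbb E|x(z,t)|^4dt\le K_4T\quad(0\le z\le L). \tag{2}$$
The capacity is $\mathrm C=T^{-1}\sup I(x;y)$, taken over admissible laws. The ratio of nonlinear interference to amplifier noise is measured by
$$\eta=\gamma^2P^3L/N_{\rm ASE}.$$

Put $U(q)=-\log(1-q)-q$. For $a\ge0$ define
$$c(a)=\max_{S,q}\left\{\int_{B_0}\log\frac{S(f)}{1+G(f)}\,df-\int_BU(q(\mu))\,d\mu\right\},\qquad G(f)=aS(f)\int_B\frac{1-q(\mu)^2}{|f-\mu|}\,d\mu. \tag{3}$$
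The maximum is over spectra $S>0$ with $\int S\le1$ and functions $q:B\to[0,1)$.

**Theorem 1.** *For every fixed $\eta>0$,*
$$\lim_{\ell\to\infty}\ \limsup_{n\to\infty}\ \limsup_{\mathrm{SNR}\to\infty}\ \big|\,\mathrm C-\log\mathrm{SNR}-c(4\eta V)\,\big|=0 .$$
*Gaussian inputs achieve this limit. The maximum in (3) is attained by continuous functions that satisfy $\int S=1$ and, for a constant $\lambda\in(0,1]$,*
$$S(1+G)=\frac1\lambda,\qquad q=1-\frac1{\max(1,\rho)},\qquad \rho(\mu)=2a\int_{B_0}\frac{S(f)\,df}{(1+G(f))\,|f-\mu|}. \tag{4}$$

The limit does not depend on $R$ or $K_4$. One may think of $q(\mu)$ as the fraction of the neighbors' power at frequency $\mu$ that can be inferred through the nonlinearity.

Sections 3–5 prove the theorem. The letter $C$ in an estimate denotes a constant.

## 3. Separation of the phase noise

We use two facts about differential entropy. Let $w\in\mathbb C^T$ be standard Gaussian and independent of $(X,X',W)$, with $W$ discrete. Then
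$$|h(X+w)-h(X'+w)|\le2\sqrt{T\,\mathbb E\|X-X'\|^2},\qquad |h(X+W+w)-h(X+w)|\le H(W). \tag{5}$$
For the first, differentiate along the segment from $X$ to $X'$, and note that the score is $-2$ times the conditional mean of $w$ (compare [20]). For the second, both entropies lie between $h(X+w|W)$ and $h(X+w|W)+H(W)$.

For $\phi$ supported in $[0,L]$, let $\hat\phi(\omega)=\int\phi(z)e^{2\pi i\omega z}dz$. With $u=x+v$ and $f\in B_0$, put
$$(\mathcal N_\phi)_f=\frac{i\sqrt\eta}{T\sqrt L}\sum_{f_1-f_2+f_3=f}\hat\phi(\omega)\,u_{f_1}\bar u_{f_2}u_{f_3},\qquad \omega=(f-f_1)(f-f_3).$$
Let $e=\mathcal N_{g(\cdot/\ell)}+w$, where $w$ is the normalized sum of the amplifier noises in $B_0$, with dispersion undone.

**Lemma 2.** *Fix $n$ and $\ell$, and let $\mathrm{SNR}\to\infty$.*

*(a) Uniformly over admissible laws, $\mathbb E\|y-x\|^2\to0$ and $h(y|x)\ge h(e|x)-T\log\mathrm{SNR}-o(1)$.*

*(b) For a fixed nondegenerate Gaussian input, $I(x;y)\ge T\log\mathrm{SNR}+h(x)-h(e|x)-o(1)$.*

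*Proof.* Put $\sigma=\mathrm{SNR}^{-1/2}$ and $e_\sigma=(y-x)/\sigma$. The nonlinear coefficient in (1) is $\gamma P=\sigma\sqrt{\eta/L}$. Suppose that $x$, $v$ and the normalized noises have norm at most $\sigma^{-1/10}$. Duhamel's formula in the algebra norm $\sum|u_f|$ then gives $\|e_\sigma-e\|=O(\sigma^{1/2})$.

The Gaussian vectors exceed this size with probability smaller than any power of $\sigma$, and energy conservation bounds $\|y\|$ in that case. Hence $\mathbb E[\|e_\sigma-e\|^2|x]\to0$ uniformly on $\|x\|\le\sigma^{-1/10}$. For these inputs apply (5), using the noise of the last amplifier.

The other inputs have uniformly vanishing probability. For them, the conditional entropy of $e_\sigma$ is at least that of the last noise, and the conditional entropy of $e$ is at most $C\log(2+\|x\|)$. Together with (2) and energy conservation, this proves (a).

For a Gaussian input, $(y,e_\sigma)\to(x,e)$ in mean square. Lower semicontinuity of relative entropy gives $\limsup h(e_\sigma|y)\le h(e|x)$. Since $h(x|y)=h(e_\sigma|y)-T\log\mathrm{SNR}$, part (b) follows. ∎

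Now fix a small $\epsilon>0$ and expand $g(\zeta)=\sum g_ke^{-2\pi ik\zeta}$. For $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, put
$$\phi_k(z)=g_k\,\chi(z/L)\,e^{-2\pi ikz/\ell}.$$
Choose $\chi$ and $k_1$, independently of $n$ and $\ell$, so that
$$\Big\|g(\cdot/\ell)-\sum_{|k|\le k_1}\phi_k\Big\|^2_{L^2[0,L]}\le\epsilon^2L,\qquad |V'-V|\le\epsilon,\quad\text{where } V'=\|\chi\|_2^2\sum_{0<|k|\le k_1}|g_k|^2 .$$
Assume from now on that $\ell>2k_1/\delta^2$. Let $\Lambda=\epsilon^{-2}$ and $x^\flat_f=x_f\mathbf 1\{|x_f|\le\Lambda\}$, extended by zero outside $B_0$. By (2), $\mathbb E\|x-x^\flat\|^2\le K_4\epsilon^4T$.

For $f\in B_0$ and $0<|k|\le k_1$, define a matrix indexed by the frequencies in $B$:
$$(M^k_f)_{\mu'\mu}=\frac{2i\sqrt{\eta L}}{T}\,g_k\,\hat\chi(L\omega-nk)\,x^\flat_{f-\mu+\mu'}\,\mathbf 1\{|\omega-k/\ell|\le T^{-1/2}\},\qquad \omega=(\mu-\mu')(f-\mu). \tag{6}$$
Put $M_f=\sum_kM_f^k$. The *residual interference* is the vector $Q$ with entries $Q_f=v^*M_fv$.

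**Lemma 3.** *For large $n$ and all admissible laws, $|h(e|x)-h(Q+w|x)|\le C\epsilon T$, where $C$ does not depend on $\epsilon$, $\ell$ or $n$.*

*Proof.* Subtracting the conditional mean given $x$ does not change $h(e|x)$. Let $\mathcal N^\circ_\phi$ be the centered interference. Its cross-phase modulation (XPM) part consists of the terms with $f_1\in B_0$ and $f_2,f_3\in B$, and their mirror images under $f_1\leftrightarrow f_3$. We claim that
$$\mathbb E\|\mathcal N^\circ_\phi\|^2\le CT\|\phi\|_2^2/L, \tag{7}$$
and that for the XPM part $T$ can be replaced by $\mathbb E\|x\|^2$.

We use the Plancherel–Pólya inequality: $\sum_j|\hat\psi(\omega_j)|^2\le CT\|\psi\|_2^2$ when $\psi$ is supported in $[0,L]$ and the $\omega_j$ are $\delta/T$-separated.

In a term with at least two factors $v$, we may assume $f_3\in B$. For fixed $f$, the centered monomials are orthogonal apart from the mirror symmetry. For fixed $f_1,f_2$, the values $\omega=(f-f_1)(f_1-f_2)$ are $\delta/T$-separated as $f$ varies, because $|f_1-f_2|=|f-f_3|\ge\delta$. Summing over $f$, and then over $f_1,f_2$, gives the claim for these terms.

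For the terms with one factor $v$, let $E_\nu(z)=\int_0^T|x(z,t)|^2e^{-2\pi i\nu t}dt$. The coefficient of $v_\mu$ at frequency $f$ is
$$\frac{2i\sqrt\eta}{T\sqrt L}\,\widehat{\phi E_{f-\mu}}\big((f^2-\mu^2)/2\big).$$
The arguments are $\delta/T$-separated when $f-\mu$ is fixed. Since $\sum_\nu|E_\nu|^2=T\int|x(z,t)|^4dt$, the bound follows from (2). The coefficient of $\bar v_\mu$ is treated in the same way, with $x(z,t)^2$ in place of $|x(z,t)|^2$ and with $f+\mu$ fixed. The arguments $(f^2+\mu^2)/2$ then form two separated sets. This proves the claim.

By (5) and (7), we may replace the profile by $\sum\phi_k$ at a cost of $C\epsilon T$. Every remaining term other than XPM has $|f-f_1|\ge\delta$ and $|f-f_3|\ge\delta$, so that $|\omega|\ge\delta^2$. There $\hat\phi_k(\omega)=Lg_k\hat\chi(L\omega-nk)$ is smaller than any power of $T$, so these terms can be dropped.

The XPM due to $\phi_0$ is the frequency-resolved form of the slow phase noise of [3]. It equals $i\sum_j\theta_j(f)x_{f-j/T}$, where
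$$\theta_j(f)=\frac{2\sqrt{\eta L}}T\,g_0\sum_\mu\hat\chi\big(j(f-\mu)/R\big)\big(\bar v_{\mu-j/T}v_\mu-\mathbf 1_{j=0}\big).$$
Since $|f-\mu|\ge\delta$, we have $\mathbb E|\theta_j|^2+\mathbb E|\partial_f\theta_j|^2\le C_N(1+|j|)^{-N}$ for every $N$. Keep the indices $|j|\le T^{1/4}$, sample each $\theta_j$ at $\lceil T^{1/4}\rceil$ equally spaced frequencies, and round to $T^{-1}\mathbb Z[i]$. This description has entropy $O(\sqrt T\log T)$, and it determines the term up to a mean square error $o(1)\|x\|^2$. By (5), dropping the term costs $o(T)$.

Finally, replace $x$ by $x^\flat$ using the XPM form of (7), and insert the indicator in (6) using the decay of $\hat\chi$. ∎

## 4. Entropy of the residual interference

In this section $\epsilon$ and $\ell$ are fixed, constants may depend on them, and $n\to\infty$. The input is an arbitrary deterministic sequence $x=x^\flat$.

Let $\Omega_0=(\mathbb R/\mathbb Z)\times\bar B_0$ and $\Omega=(\mathbb R/\mathbb Z)\times\bar B$, with Lebesgue measure. The first coordinate $\tau$ is time in units of the frame. Along a subsequence the inputs have a *Wigner measure* $S\ge0$ on $\Omega_0$, defined by
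$$\frac1T\sum_f\psi(f)\,x_f\bar x_{f-j/T}\to\int\psi(f)e^{-2\pi ij\tau}\,dS\qquad(\psi\text{ continuous},\ j\in\mathbb Z).$$
Its frequency marginal has density at most $\Lambda^2$.

A *collision* is specified by a harmonic $0<|k|\le k_1$, a point $(\tau_1,f_1)\in\Omega_0$, a frequency $\mu'\in B$ and a position $\zeta\in[0,1]$. It determines
$$\nu=\frac k{\ell(f_1-\mu')},\qquad f=f_1+\nu,\qquad\mu=\mu'+\nu,\qquad \xi_f=\Big(\tau_1+\frac{\zeta(f_1-f)}R,\ f\Big).$$
The points $\xi_\mu$ and $\xi_{\mu'}$ are defined like $\xi_f$. We keep the collisions with $f\in B_0$ and $\mu\in B$, and give them the measure
$$d\mathcal K=4\eta|g_k|^2\,\chi(\zeta)^2d\zeta\ \frac{d\mu'}{|f_1-\mu'|}\ dS(\tau_1,f_1).$$
Define functions $\Gamma[W]$ on $\Omega_0$ and $\Psi[D,Y]$ on $\Omega$ by
$$\int D\,\Gamma[W]=\int D(\xi_f)W(\xi_\mu,\xi_{\mu'})\,d\mathcal K,\qquad \int Y'\,\Psi[D,Y]=\int D\,\Gamma[Y\otimes Y'+Y'\otimes Y].$$
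They are bounded when their arguments are. Indeed, for fixed $(\tau_1,f_1)$, each of $\xi_f,\xi_\mu,\xi_{\mu'}$ is a function of $(\zeta,\mu')$ whose Jacobian is bounded away from zero.

For $r\ge0$ put
$$F_r(Y)=\int_{\Omega_0}\log\big(1+\Gamma[1-Y\otimes Y]\big)+\int_\Omega\big[U(Y)+r(1-Y)\big].$$
Let $\Phi(\eta,r)$ be the infimum of $F_r$ over measurable $Y\ge0$ with $\sup Y<1$, and write $\Phi_S=\Phi(\eta,0)$.

**Proposition 4.** *If the inputs have Wigner measure $S$, then $T^{-1}I(v;Q+w)\to\Phi_S$.*

For the proof we add a side observation $\sqrt r\,v+w'$, where $w'$ is an independent standard Gaussian vector. Let $\mathcal F$ be the $\sigma$-field generated by $Q+w$ and $\sqrt r\,v+w'$.

### 4.1 Symbols

The tensor $M^k$ has entries $O(T^{-1/2})$. They decay rapidly, on the scale $1/T$, away from the surface
$$(\mu-\mu')(f-\mu)=\kappa,\qquad\kappa=k/\ell. \tag{8}$$
On this surface $|\mu-\mu'|$ is bounded away from zero and is less than $\delta/2$, while $|f-\mu|\ge\delta$. Hence *any two of the three labels determine the third*, and they do so analytically.

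A *symbol* is a function on $\Omega_0$ or $\Omega$ that is continuous together with all its $\tau$-derivatives. Let
$$\operatorname{Op}(b)_{f,f-j/T}=\int b(\tau,f)e^{-2\pi ij\tau}d\tau .$$
A sequence of matrices $X$ *has symbol* $b$ if two conditions hold. First, $|X_{f,f-j/T}|\le C_N(1+|j|)^{-N}$ for all $N$. Second, each diagonal of $X-\operatorname{Op}(b)$ tends to zero locally uniformly in the interior of the band. Sums, products and adjoints then have the corresponding symbols, and $T^{-1}\operatorname{tr}X\to\int b$. We use the same letter for a matrix and its symbol.

**Lemma 5.** *If $D,Y,Y'$ have symbols, then the matrices*
$$\Big(\sum_k\operatorname{tr}\big(M_f^kYM^{k*}_{\tilde f}Y'\big)\Big)_{f,\tilde f}\qquad\text{and}\qquad\sum_{k,f,\tilde f}D_{\tilde ff}\big(M^k_fYM^{k*}_{\tilde f}+M^{k*}_{\tilde f}YM^k_f\big)$$
*have symbols $\Gamma[Y\otimes Y']$ and $\Psi[D,Y]$, respectively.*

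*Proof.* Each term pairs $M^k$ at $(f,\mu,\mu')$ with its conjugate at $(f,\mu,\mu')-(j,l,l')/T$. The given matrices confine two of the three offsets, and (8) confines the third. There are $O(T)$ values of $f_1=f-\mu+\mu'$, and each contributes $O(1/T)$ times rapidly decaying factors. This gives the off-diagonal decay, and lets us fix the offsets.

Put $j_1=j-l+l'$. Since $2\omega=f^2-f_1^2+\mu'^2-\mu^2$, the two arguments of $\hat\chi$ differ by
$$\Delta=(jf-j_1f_1+l'\mu'-l\mu)/R+o(1).$$
Fix $f_1$ and the free label of the matrix, and sum over the remaining label. Near resonance, $L\omega$ advances in steps $\beta+o(1)$. Here $R|\beta|$ equals $|\nu|$, $|f_1-\mu'|$ or $|f-\mu'|$, according as the free label is $f$, $\mu'$ or $\mu$. In each case $0<|\beta|<1$, so Parseval's identity gives, for any $\omega_0$,
$$\sum_{m}\hat\chi(\omega_0+m\beta)\,\overline{\hat\chi(\omega_0+m\beta-\Delta)}=\frac1{|\beta|}\int\chi(\zeta)^2e^{2\pi i\zeta\Delta}d\zeta .$$

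The prefactor becomes $4\eta|g_k|^2/(TR|\beta|)$. Apart from the factor $1/T$, this is the weight in $\mathcal K$ after changing variables from $\mu'$ to the free label. The sum over $f_1$ produces $e^{-2\pi ij_1\tau_1}dS$. Band edges affect only the neighborhoods of finitely many values of $f_1$, and these are negligible because $|x_f|\le\Lambda$. For the same reason, and because $\chi$ is smooth, the limits are symbols.

Finally, $\zeta\Delta-j_1\tau_1$ tends to $-j\tau_f+l\tau_\mu-l'\tau_{\mu'}$, where $\tau_f,\tau_\mu,\tau_{\mu'}$ are the time coordinates of $\xi_f,\xi_\mu,\xi_{\mu'}$. Summing over the two confined offsets therefore evaluates the given symbols at the collision points. ∎

### 4.2 Trees

Regard $v,w',w$ and their conjugates as formal variables. An *expression* is a vector of polynomials built from the *leaves* $v,w',w$ in a fixed finite number of steps. The allowed steps are addition, multiplication by a matrix that has a symbol, and the operations
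$$Q(\mathbf a,\mathbf b)_f=\mathbf a^*M_f\mathbf b,\qquad A(\mathbf c)\mathbf b=\sum_f(\bar{\mathbf c}_fM_f+\mathbf c_fM_f^*)\,\mathbf b .$$
An expression expands into finitely many rooted binary trees. Each vertex carries one tensor $M^k$ or its conjugate. We call $k$ its *color*, and $f,\mu,\mu'$ the *roles* of its three legs.

Write ${:}\mathbf a{:}$ for the Wick-ordered value of $\mathbf a$ at the Gaussian vectors. Wick's formula expresses $\mathbb E[{:}\mathbf a{:}\,{:}\mathbf b{:}^*]$ as a sum over pairings between the leaves of a tree of $\mathbf a$ and those of a tree of $\mathbf b$. Call a pairing *matched* if it comes from an isomorphism of rooted trees that preserves colors and roles. Let $\langle\mathbf a,\mathbf b\rangle$ be the sum over matched pairings.

For two equal leaves this is the identity. For a leaf and any other tree it is zero. By Lemma 5, at the level of symbols,
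$$\langle Q(\mathbf a,\mathbf b),Q(\mathbf a',\mathbf b')\rangle=\Gamma\big[\langle\mathbf b,\mathbf b'\rangle\otimes\langle\mathbf a',\mathbf a\rangle\big],\qquad\langle A(\mathbf c)\mathbf b,A(\mathbf c)\mathbf b\rangle=\Psi\big[\langle\mathbf c,\mathbf c\rangle,\langle\mathbf b,\mathbf b\rangle\big]. \tag{9}$$

**Lemma 6.** *(a) For every expression, $\mathbb E\|{:}\mathbf a{:}\|^2=\operatorname{tr}\langle\mathbf a,\mathbf a\rangle+o(T)$.*

*(b) Delete from a tree two leaves indexed by $B$. Attach their edges to the legs $\mu,\mu'$ of a new vertex, whose third leg carries $w$ or $\bar w$. The Wick-ordered result has mean square norm $o(T)$, unless its cycle consists of two vertices of the same color joined along legs of equal roles.*

*Proof.* Split every matrix into its diagonals, and split every $M^k$ according to the integer part of $L\omega-nk$. The sizes of the pieces decay rapidly. Within a piece of $M^k$, two labels leave $O(1)$ values for the third. The counts below bound each combination of pieces by $O(T)$ times the decay factors. By dominated convergence we may fix the pieces. All relations then hold up to $O(1/T)$, and we take absolute values and count labelings.

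*Slopes.* Take two legs of a vertex, with labels $s_0,s_1$, and hold the third label fixed in (8). The relation is invariant under a common translation of the labels. Hence the slope $m=\partial s_1/\partial s_0$ is a function of $d=s_1-s_0$. Direct differentiation gives the following relations.

| Roles of $(s_0,s_1)$ | $(\mu,\mu')$ | $(\mu',\mu)$ | $(f,\mu)$ | $(f,\mu')$ |
|---|---|---|---|---|
| $d^2/\kappa$ | $1-m$ | $1-1/m$ | $1-1/m$ | $m+2+1/m$ |

So $m$ is a nonzero, nonconstant algebraic function. Given the bands of the two labels, this function determines the color and the roles. We also have:

(∗) A product of two slopes $m_1(s_1-s_0)\,m_2(s_2-s_1)$ is not independent of $s_1$ on any open subset of $\mathbb R^3$.

Otherwise the logarithmic derivatives of $m_1$ and $m_2$ would agree at independent arguments, and so be constant. Then $m_1$ would be an exponential, which is impossible.

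*(a)* Paired trees have the same number $N$ of vertices, and $N+1$ leaves each. A labeling has weight $O(T^{-N})$, and the leaf labels determine it up to $O(1)$ choices. Consider the compact set of leaf labels for which both trees have exact labelings with equal root labels. If this set has measure zero, there are $o(T^{N+1})$ labelings and the pairing contributes $o(T)$.

Otherwise, by analyticity, the two trees locally define the same hypersurface in the space of root and leaf labels. Choose two sibling leaves of the first tree. Consider the derivative of one label with respect to the other along the hypersurface, with all other external labels fixed.

In the first tree this derivative is a single slope, which depends only on the two labels. In the second tree it is the product of the slopes along the path joining the two leaves. The labels on that path can be varied independently, by adjusting one external label in each side branch. By (∗), the path has only one vertex. The two slopes then coincide, so the two vertices have the same color and roles. Replace both vertices by leaves and repeat. The pairing is therefore matched.

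*(b)* Suppose the graph has $N$ vertices, of which $j$ lie on the cycle. Let $\#$ be the number of labelings with given root and leaf labels. By the Wick isometry, the mean square norm is at most $CT^{-N}\sum\#^2$.

One label on the cycle determines the others up to $O(1)$ choices, so $\#=O(T)$. Each choice of the $j$ cycle labels has $O(T^{N-j})$ completions, so $\sum\#=O(T^N)$.

Let $\Pi$ be the product of the slopes around the cycle, an analytic function of the cycle labels. For $j\ge3$, (∗) shows that $\{\Pi=1\}$ has measure zero. For $j=2$ we have $\Pi=(1-d^2/\kappa)^{\pm1}(1-d^2/\kappa')^{\pm1}$, and the same holds outside the stated exception. Hence at most $(\vartheta(\alpha)+o(1))T^N$ labelings have $|\Pi-1|<\alpha$, where $\vartheta(\alpha)\to0$ as $\alpha\to0$.

For fixed labels off the cycle, a cycle label is an approximate fixed point of the map that goes once around the cycle. That map has derivative $\Pi$ and bounded second derivative. Two such points with $|\Pi-1|\ge\alpha$ are therefore within $O_\alpha(1/T)$ of each other, or at least $\alpha/C$ apart. They contribute $O_\alpha(1)$ to $\#$. Thus
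$$\sum\#^2\le O_\alpha(T^N)+C(\vartheta(\alpha)+o(1))\,T^{N+1},$$
and letting $\alpha\to0$ proves (b). ∎

### 4.3 Lower bounds on the estimation error

We now construct expressions that have nearly the same conditional means as $v$ and $w$, but smaller norms.

For a smooth compactly supported function $\varphi$ of the two observations, the chain rule gives
$$\partial_{\bar v_i}\varphi=\sqrt r\,\partial_{\bar w'_i}\varphi+\sum_f\big[(M_fv)_i\,\partial_{w_f}\varphi+(M_f^*v)_i\,\partial_{\bar w_f}\varphi\big].$$
Multiply by a Wick polynomial ${:}H{:}$ and take expectations. For each Gaussian coordinate $X$ we have $\mathbb E[\partial_{\bar X}\varphi\;{:}H{:}]=\mathbb E[\varphi\;{:}XH{:}]$ and $X\,{:}H{:}={:}(X+\partial_{\bar X})H{:}$. With
$$\hat v=v-\sqrt r\,w'-A(w)v,$$
we obtain the exact identity
$$\mathbb E\big[{:}\hat v_iH{:}\,\big|\,\mathcal F\big]=\mathbb E\Big[{:}\sum_jA(w)_{ij}\,\partial_{\bar v_j}H{:}\,\Big|\,\mathcal F\Big], \tag{10}$$
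together with its conjugate.

A *context* $\mathcal C$ is a tree in which one leaf is replaced by an empty slot. Write $\mathbf a\sim\mathbf b$ if, for every context, $\mathbb E[{:}\mathcal C(\mathbf a-\mathbf b){:}\,|\mathcal F]$ has mean square norm $o(T)$. A slot is *exposed* if it is an argument of a vertex $Q$ whose other argument is a leaf $v$, ignoring matrix factors. Write $\mathbf a\approx\mathbf b$ if the same condition holds for all contexts whose slot is not exposed.

Insert $\hat v$ in a context and apply (10). The right side is a sum of the graphs of Lemma 6(b). A cycle of length two occurs only when the slot is exposed, and Lemma 5 evaluates the surviving terms. For matrices $W,Z$ with real symbols this gives
$$\hat v\approx0,\qquad Q(Wv,Z\hat v)\sim\Gamma[Z\otimes W]\,w,\qquad Q(Z\hat v,Wv)\sim\Gamma[W\otimes Z]\,w. \tag{11}$$
Here $\Gamma[\cdot]$ stands for the matrix of Lemma 5 with that symbol.

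Call a pair of symbols $(D,Y)$ *attainable* if there are expressions $\mathbf c\sim w$ and $\mathbf p\approx v$ such that $\langle\mathbf c,\mathbf c\rangle$ has symbol $D$ and $\langle\mathbf p,\mathbf p\rangle$ has symbol $Y$. The pair $(1,1)$ is attainable.

**Lemma 7.** *If $(D,Y)$ is attainable, with $D,Y\ge0$, then so is $(D_1,Y_1)$, where*
$$Y_1=1-\frac1{1+r+\Psi[D,Y]},\qquad D_1=\frac1{1+\Gamma[1-Y_1\otimes Y_1]}. \tag{12}$$

*Proof.* Let $Z=1-Y_1$, and set
$$\mathbf b=v-\sqrt r\,w'-A(\mathbf c)\mathbf p,\qquad\mathbf m=\operatorname{Op}(Z)\,\mathbf b,\qquad\mathbf p_1=v-\mathbf m .$$
An argument of $A$ is never exposed, so $A(\mathbf c)\mathbf p\sim A(w)\mathbf p\sim A(w)v$. Thus $\mathbf b\sim\hat v$ and $\mathbf p_1\approx v$.

By (9), $\langle\mathbf b,\mathbf b\rangle$ has symbol $1/Z$, while $\langle\mathbf b,v\rangle$ is the identity. Hence both $\langle\mathbf p_1,\mathbf p_1\rangle$ and $\langle\mathbf p_1,v\rangle$ have symbol $Y_1$.

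Next let
$$\mathbf n=Q(v,v)-Q(\mathbf p_1,\mathbf p_1)=Q(v,\mathbf m)+Q(\mathbf m,\mathbf p_1).$$
The coefficient of the leaf $v$ in $\mathbf p_1$ has symbol $Y_1$. By (11), $\mathbf n\sim Xw$ for a matrix $X$ with symbol
$$\Gamma[Z\otimes1+Y_1\otimes Z]=\Gamma[1-Y_1\otimes Y_1].$$
By (9), $\langle\mathbf n,\mathbf n\rangle$ has the same symbol. Therefore $\mathbf c_1=w+\operatorname{Op}(D_1)(\mathbf n-Xw)$ satisfies $\mathbf c_1\sim w$, and $\langle\mathbf c_1,\mathbf c_1\rangle$ has symbol $(1-D_1X)^2+D_1^2X=D_1$. ∎

The map (12) preserves order. Its iterates from $(1,1)$ therefore decrease to a measurable fixed point $(D,Y)$. Conditional expectation is a contraction, so Lemma 6(a), applied at each finite stage, gives
$$\liminf\frac1T\mathbb E\|w-\mathbb E[w|\mathcal F]\|^2\ge\int(1-D),\qquad\liminf\frac1T\mathbb E\|v-\mathbb E[v|\mathcal F]\|^2\ge\int(1-Y). \tag{13}$$

### 4.4 Proof of Proposition 4

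Let $r>0$. The fixed point $Y$ is bounded away from 0 and 1. It satisfies $Y/(1-Y)=r+\Psi[D,Y]$, which says that it is a stationary point of $F_r$.

It is in fact a minimizer, because $F_r$ is convex in the variable
$$s=-\tfrac12\log(1-Y^2).$$
Indeed, $Y$ is concave in $s$, and $dU/ds=1+Y$ is increasing. The Hessian of $\log(1-YY')$ in $(s,s')$ is $(1-YY')^{-2}$ times
$$\begin{pmatrix}\dfrac{Y'}{Y^3}(1-Y^2)\big[1-Y'^2+(Y-Y')^2\big]&-\dfrac{(1-Y^2)(1-Y'^2)}{YY'}\\[3mm]-\dfrac{(1-Y^2)(1-Y'^2)}{YY'}&\dfrac{Y}{Y'^3}(1-Y'^2)\big[1-Y^2+(Y-Y')^2\big]\end{pmatrix},$$
which is positive semidefinite. So $1-YY'$ is log-convex, and hence so is $1+\Gamma[1-Y\otimes Y]$.

The function $\Phi$ is Lipschitz and concave in $(\eta,r)$. Wherever its partial derivatives exist, they equal those of $F_r$ at a minimizer:
$$\eta\,\partial_\eta\Phi=\int(1-D),\qquad\partial_r\Phi=\int(1-Y).$$

Let $\mathcal I(\eta,r)=T^{-1}I(v;\,Q+w,\,\sqrt r\,v+w')$. In a complex Gaussian channel, the derivative of mutual information with respect to the SNR is the minimum mean square error [21]. The quantities on the left in (13) are therefore $\eta\,\partial_\eta\mathcal I$ and $\partial_r\mathcal I$. By Fatou's lemma, $\mathcal I-\Phi$ is asymptotically nondecreasing in $r$, and also in $\eta$ when $r>0$.

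At $\eta=0$, both $\lim\mathcal I$ and $\Phi$ equal $|B|\log(1+r)$. Hence $\liminf\mathcal I(\eta,r)\ge\Phi(\eta,r)$ for $r>0$. Both functions are uniformly Lipschitz in $r$, so this also holds at $r=0$.

In the other direction,
$$\mathcal I(\eta,r)-\mathcal I(0,r)\le T^{-1}\,\mathbb E\big\|Q-\mathbb E[Q\,|\,\sqrt r\,v+w']\big\|^2\le C/r,$$
while $\Phi(\eta,r)\ge\Phi(0,r)$. Monotonicity in $r$ now gives $\limsup\mathcal I(\eta,0)-\Phi(\eta,0)\le C/r$. Let $r\to\infty$. ∎

## 5. Optimization of the input

We first solve (4). Given a continuous $q$ with values in $[0,1]$, the first equation and $\int S=1$ determine $S$ and $\lambda$. The second equation then returns a new $q$, whose Lipschitz constant depends only on $a$ and $\delta$. This map is continuous, so Schauder's theorem gives a solution $(S_*,q_*)$.

This solution has $\sup q_*<1$ and $\lambda=\int(1+G)^{-1}\le1$. The ratio $G/S_*$ varies over $B_0$ by a factor of at most $1+1/\delta$. The first equation of (4) therefore gives
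$$S_*\le\sqrt{1+1/\delta}. \tag{14}$$
Let $c_*(a)$ be the value of the functional in (3) at this solution.

**Lemma 8.** *For every $a\ge0$ we have $c_*(a)=c(a)$. Now take $a=4\eta V'$ and let $\ell\to\infty$. Then*
$$\int\log S_*-\Phi_{S_*}\ge c(a)-o(1).$$
*Moreover, uniformly over densities $S\ge\epsilon$ on $\Omega_0$ with $\int S\le\Lambda^2+1$,*
$$\int\log S-\Phi_S\le c(a)+\lambda\Big(\int S-1\Big)+o(1).$$

*Proof.* Let $s_*=-\frac12\log(1-q_*^2)$. Let $\mathcal K_*$ be the collision measure of $S_*$, multiplied by $e^{-s_*(\mu)-s_*(\mu')}$, and let $G_\ell$ be the density of its $\xi_f$-marginal. For the measure $\mathcal K_*/(1+G_\ell(\xi_f))$, let $\alpha_\ell$ be the density of the $(\tau_1,f_1)$-marginal, and let $\beta_\ell$ be the sum of the densities of the $\xi_\mu$- and $\xi_{\mu'}$-marginals.

None of these functions depends on $\tau$. As $\ell\to\infty$, the shift $\nu$ tends to zero together with its derivatives. Hence, boundedly and almost everywhere,
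$$G_\ell\to G,\qquad\alpha_\ell\to\frac G{1+G}=1-\lambda S_*,\qquad\beta_\ell\to\beta=(1-q_*^2)\rho .$$
In the same way, $\Gamma[1-q_*\otimes q_*]\to G$ for the spectrum $S_*$. Taking $Y=q_*$ gives the first inequality, with $c_*$ in place of $c$.

For the second, let $Y$ be the fixed point of (12) for $S$ at $r=1/\ell$. Then $\Phi_S\ge F_0(Y)-|B|/\ell$. Also $e^{2s}\le1+r+\Psi[1,1]$, and the integral of the right side is bounded uniformly in $\ell$. So $s$ is uniformly bounded in $L^2$, and so is $\log S$.

Use $1-YY'\ge e^{-s-s'}$, and apply Jensen's inequality at each point of $\Omega_0$:
$$\int\log\big(1+\Gamma[1-Y\otimes Y]\big)\ge\int\log(1+G_\ell)+\int\alpha_\ell\log\frac S{S_*}-\int\beta_\ell\,(s-s_*).$$
By the Cauchy–Schwarz inequality we may replace $G_\ell,\alpha_\ell,\beta_\ell$ by their limits. Thus
$$\int\log S-F_0(Y)\le c_*+\lambda\int S_*\log\frac S{S_*}+\int\big[\beta(s-s_*)-U(Y)+U(q_*)\big]+o(1).$$

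The first integral on the right is at most $\int S-1$. For the second, convexity gives $U(Y)-U(q_*)\ge(1+q_*)(s-s_*)$. Where $q_*>0$ we have $\beta=1+q_*$. Where $q_*=0$ we have $\beta\le1$ and $s\ge s_*=0$. The second integral is therefore nonpositive.

The same computation with $\nu=0$ has no error terms and is valid for any $a$. It shows that $(S_*,q_*)$ maximizes (3), so $c_*=c$. ∎

*Proof of Theorem 1.* Keep $a=4\eta V'$. From (3), $c$ is Lipschitz, so $|c(a)-c(4\eta V)|\le C\epsilon$. Also, $\Phi_S$ increases with $S$, and $\Phi_{S+\epsilon}\le\Phi_S+C\epsilon$. In this proof $C$ does not depend on $\epsilon$, $\ell$ or $n$.

*Achievability.* Take independent complex Gaussian $x_f$ with variances $(1-o(1))S_*(f)$, scaled to meet the power constraint. By (14) this law is admissible. By the law of large numbers, $x^\flat$ almost surely has a Wigner measure bounded by $S_*$. Lemma 3, Proposition 4 and bounded convergence give, for large $n$,
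$$h(e|x)\le T\big(\log(\pi \mathrm e)+\Phi_{S_*}+C\epsilon\big).$$
Lemmas 2(b) and 8 then give $\mathrm C\ge\log\mathrm{SNR}+c(a)-C\epsilon$ in the iterated limit.

*Converse.* Choose real symbols $b_1,b_2,\dots$ with values in $(0,1/\epsilon)$ that are trigonometric polynomials in $\tau$. Choose them dense among the continuous functions on $\Omega_0$ with values in that interval. Let $X_i$ be the Hermitian part of $\operatorname{Op}(b_i)$.

For each $i$, the spectrum of $X_i$ lies within $o(1)$ of $[\min b_i,\max b_i]$, and its distribution tends to that of $b_i$ [22]. In particular, $T^{-1}\log\det X_i\to\int\log b_i$. Define the sub-probability density
$$p(y)=\sum_{i:\ 0<X_i<1/\epsilon}2^{-i}\det(X_i/\pi)\,e^{-y^*X_iy}.$$

Consider any sequence $x^\flat$ with Wigner measure $S$, and let $S_{\rm ac}$ be the density of its absolutely continuous part. Then
$$\limsup-\frac1T\log p(x^\flat)\le\inf_i\Big[\int\log\frac\pi{b_i}+\int b_i\,dS\Big]\le\int\log\big(\pi \mathrm e\,(S_{\rm ac}+\epsilon)\big).$$
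For the last step use Lusin's theorem: choose $b_i$ close to $1/(S_{\rm ac}+\epsilon)$ and small on the singular part of $S$.

Combine this with Proposition 4, and with Lemma 8 applied to $S_{\rm ac}+\epsilon$. Every sequence has a subsequence with a Wigner measure. So for large $\ell$, and then large $n$, *every* input satisfies
$$-\log p(x^\flat)-h(Q+w)\le T\big(c(a)+C\epsilon\big)+\lambda\big(\|x^\flat\|^2-T\big). \tag{15}$$

For any admissible law, $I(x;y)\le\mathbb E[-\log p(y)]-h(y|x)$. The bound $X_i<1/\epsilon$ gives
$$|\log p(y)-\log p(x^\flat)|\le\epsilon^{-1}\|y-x^\flat\|\big(\|y\|+\|x^\flat\|\big).$$
By Lemma 2(a) and the choice of $\Lambda$, this has expectation at most $C\epsilon T$ at high SNR. Bound $h(y|x)$ by Lemmas 2(a) and 3, and average (15) using the power constraint. This gives $\mathrm C\le\log\mathrm{SNR}+c(a)+C\epsilon$ in the iterated limit.

Since $\epsilon$ is arbitrary, the theorem follows. ∎

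## 6. Results for peak rate and reach

All statements in this section concern the limiting formula of Theorem 1. Let
$$J(f)=\int_B\frac{d\mu}{|f-\mu|},$$
and let $c_{\rm G}(a)$ be the maximum in (3) with $q$ fixed at zero. This is the value obtained by treating the residual interference as Gaussian noise.

Treating the slow phase noise in the same way adds the harmonic $k=0$, whose variance is $4\eta\langle g\rangle^2S(f)J(f)$. This replaces $V$ by $\langle g^2\rangle$. We therefore call
$$\log\mathrm{SNR}+c_{\rm G}\big(4\eta\langle g^2\rangle\big)$$
the *Gaussian-noise estimate*. Its input spectrum is optimized.

**Corollary 9.** *Compute $\rho$ in (4) at the maximizer for $c_{\rm G}(a)$. Then $c(a)=c_{\rm G}(a)$ if and only if $\max\rho\le1$.*

*Proof.* If $\rho\le1$, then (4) holds with $q=0$, and the proof of Lemma 8 applies. Otherwise, a small $q$ supported where $\rho>1$ raises (3) by $\frac12\int(\rho-1)q^2$ to leading order. ∎

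Below this threshold, the worst-case Gaussian assumption of [3] is tight once all the slow phase noise has been removed. The other regime does occur. Since $\int_B\rho=2\int G/(1+G)\to2$ as $a\to\infty$, it is reached at high power whenever $|B|<2$, for example with one neighbor of equal bandwidth.

**Corollary 10.** *Suppose that $V>0$ and*
$$2\log(1+1/\delta)<3\min_{B_0}J. \tag{16}$$
*Then the peak over launch power of $\log\mathrm{SNR}+c(4\eta V)$ exceeds the peak of the Gaussian-noise estimate by exactly $\frac13\log(\langle g^2\rangle/V)$. With $N_{\rm ASE}$ proportional to $L$, the reach at a given rate is multiplied by*
$$\big(\langle g^2\rangle/V\big)^{1/3}.$$

*Proof.* With $a=4\eta V$ we have
$$\log\mathrm{SNR}=\tfrac13\log a-\tfrac13\log\big(4\gamma^2LN_{\rm ASE}^2V\big).$$
It suffices to show that $\frac13\log a+c(a)$ and $\frac13\log a+c_{\rm G}(a)$ have the same maximum.

At the maximizer $a_*$ of the latter, $\alpha=G/(1+G)$ has integral $1/3$. By the first equation of (4), $G$ increases with $J$, and $\alpha/J=a/(\lambda(1+G)^2)$ decreases with $J$. Hence $\alpha/J\le1/(3\min J)$, and
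$$\rho(\mu)=2\int_{B_0}\frac{\alpha\,df}{J\,|f-\mu|}\le\frac{2\log(1+1/\delta)}{3\min J}<1 .$$
By Corollary 9, $c=c_{\rm G}$ near $a_*$.

The functional in (3) is jointly concave in $\log a$, $\log S$ and $-\log(1-q^2)$, and the power constraint is convex in $\log S$. So $c$ is concave in $\log a$, and the local maximum at $a_*$ is global. ∎

The five-channel plan of [3] has $\delta=0.02$ and $\min J\approx3.15$. It satisfies (16), since $7.86<9.44$.

With lumped amplification, $g(\zeta)=e^{-A\zeta}$ on $[0,1)$, where $e^{A}$ is the span loss. The reach factor is then
$$\Big(1-\frac2A\tanh\frac A2\Big)^{-1/3}.$$

| Span loss | Span length at 0.2 dB/km | Gain in peak rate (bit/symbol) | Reach factor |
|---|---|---|---|
| 5.8 dB | 29 km | 1.00 | 2.0 |
| 10 dB | 50 km | 0.60 | 1.51 |
| 16 dB | 80 km | 0.35 | 1.27 |
| 20 dB | 100 km | 0.27 | 1.20 |

The gain falls with span length, as in the simulations of [5]. It grows without bound as the profile becomes flat.

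## 7. Conclusions

For a single-polarization link with Gaussian neighbors and inputs of bounded kurtosis, we obtained matching capacity bounds in the high-SNR, long-haul limit. The mean of the power profile produces interference that can be removed at no cost in rate, and its variance sets a penalty that no admissible code or receiver avoids. Under condition (16), the limiting formula allows a doubling of the reach exactly when $V\le\langle g^2\rangle/8$.

The theorem covers every fixed ratio of nonlinear interference to amplifier noise, but not the strongly nonlinear regime or neighbors that shape their own signals. The limits are taken in a fixed order and no rate of convergence is proved. The numbers in Section 6 are therefore limiting values and are not bounds for a particular finite link.
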